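# Optimal Use of Reduced Models of Any Order in Glass Box/Black Box Optimization

Claude

*Autonomous unpublished manuscript*

We determine, up to a constant factor, the worst-case number of black box calls needed to find an ε-KKT point of a glass box/black box problem. Let the black box have $m$ inputs, and let its derivatives of orders $2$ through $q+1$, the multipliers, and the initial merit gap be bounded by one. For small $\varepsilon$ and $m\ge(2\log_2(1/\varepsilon))^{13}$, the number is

$$\Theta\Big(\min_{1\le j\le q} m^{(j+1)/2}\,\varepsilon^{-(j+1)/j}\Big),$$

with constants that depend only on $q$. A deterministic trust region method attains the upper bound for every $m$, regardless of the number of outputs or the size and nonlinearity of the glass box. The lower bound covers randomized methods and arbitrary exact linear measurements of the black box. Under the same conditions, the formula is also a lower bound on the number of bits exchanged with a party that knows the simulation completely and may supply reduced models of any form.

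*Keywords: optimization, reduced models, trust region methods, derivative free methods, complexity*

## Introduction

Process models often combine a large system of algebraic equations, the glass box, with an expensive simulation, the black box. A common strategy replaces the simulation by a reduced model, solves the resulting nonlinear program (NLP), and repeats. The number of simulation calls then largely determines the cost.

Eason and Biegler made this strategy convergent with their trust region filter (TRF) method [1]. They later added a sampling region [2], following Powell [3], and a funnel variant has since appeared [4]. The TRF framework accepts reduced models of any functional form, which raises the question of which form to use. In the experiments of Ref. 2, quadratic models needed fewer iterations, while linear models generally needed fewer calls. The convergence theory does not say when a richer model repays its samples, or whether another kind of model could do much better.

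More is known without a glass box. If $q$th derivatives are Lipschitz and available, the optimal number of evaluations in high dimension is of order $\varepsilon^{-(q+1)/q}$ [5, 6]. With function values alone, the dependence on the dimension $m$ is the main issue. Reusing Hessians [7] gives the factor $m^{3/2}$ for $q=2$ [8], and the idea extends to higher derivatives [9]. For general $q$, Zhou, Sugiyama, and Suzuki [10] obtain the factor $m^{q-1+1/q}$. For $q=2$, acceleration reduces the number of gradient evaluations to $\tilde O(m+m^{1/3}\varepsilon^{-3/2})$ [11].

Among lower bounds, Xia and Yuan [12] show that order $m\varepsilon^{-2}$ values are needed when $q=1$ and $m$ is at least of order $\varepsilon^{-2}\log(1/\varepsilon)$. Wu et al. [13] treat unconstrained trade-offs between gradients and Hessians. Reference 14 shows that deterministic first-order methods for composite problems need order $\varepsilon^{-2}$ evaluations, even when the smooth term is quadratic. These results leave open the joint dependence on dimension, accuracy, and smoothness in the presence of a glass box.

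We determine this dependence for every fixed $q$, assuming bounded multipliers, small $\varepsilon$, and $m$ at least polylogarithmic in $1/\varepsilon$. The dimension factor at order $q$ is $m^{(q+1)/2}$, and no logarithm separates the upper and lower bounds. Under the same conditions, we prove a communication lower bound that applies however the reduced models are built.

The next section defines the problem class. We then give the method, followed by the lower bounds and their consequences for model choice. The appendices contain the proofs.

## Background

We use the formulation of Ref. 2,

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad y=d(w),\tag{1}$$

where $x=(w,y,z)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^n$. The functions $f,h,g$ are known, and $d$ is the black box. We write $|\cdot|$ for the Euclidean norm. Outputs may be measured in any norm $\|\cdot\|$, with dual $\|\cdot\|_*$, and derivatives carry the induced norms. Set

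$$X=\{x:h(x)=0,\ g(x)\le0\},\qquad \theta(x)=\|y-d(w)\|,$$

$$N_X(x)=\{\nabla h(x)\mu+\nabla g(x)\nu:\ \nu\ge0,\ \nu^Tg(x)=0\}.$$

**Definition 1. (ε-critical point)** *A point $x\in X$ is ε-critical with multiplier $\lambda$ if some $(a_w,\lambda,a_z)\in\nabla f(x)+N_X(x)$ satisfies $|(a_w+Dd(w)^T\lambda,\ a_z)|\le\varepsilon$.*

### Problem class

Fix positive constants $\varepsilon,\Lambda,G$ and constants $L_1,\dots,L_q\in(0,\infty]$, not all infinite. Define the merit function $P=f+\Lambda\theta$. A problem with starting point $x_0\in X$ is *admissible* if the following hold.

- **(A1)** $d\in C^{q+1}(\mathbb R^m)$, and $\|D^{j+1}d\|\le L_j$ everywhere for $1\le j\le q$.
- **(A2)** $f,h,g$ are $C^2$, and the Mangasarian–Fromovitz constraint qualification holds on $X$. The level set $\{x\in X:P(x)\le P(x_0)\}$ is compact, and $P(x_0)-\min_XP\le G$.
- **(A3)** Every multiplier of an ε-critical point in this level set satisfies $\|\lambda\|_*<\Lambda$.

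Assumption (A3) is a quantitative form of exactness of the penalty. No numerical bound on the derivatives of $f,h,g$ is assumed.

All our results are expressed through a length $\rho$ and a count $T$:

$$\rho=\max_{1\le j\le q}\Big(\frac{\varepsilon}{\Lambda L_j}\Big)^{1/j}m^{-(j-1)/2},\qquad T=\frac{G}{\varepsilon\rho}.\tag{2}$$

Throughout, $s$ denotes an index attaining the maximum.

**Definition 2. (ε-KKT point)** *An ε-KKT point is an ε-critical point with $\Lambda\theta(x)\le\varepsilon\rho$.*

A method knows the glass box, $x_0$, and the class constants. It may evaluate $d$ exactly at any point. Computation with the glass box is not charged.

## Proposed Method

### Staggered model updates

The reduced model $r_k$ is a polynomial of degree at most $s$. Correcting its terms of degree at most $i$ takes $\binom{m+i}{i}$ calls. We make this correction once every $m^{i-1}$ iterations, so each degree costs $O(m)$ calls per iteration on average. This applies the lazy updates of Refs. 7–9 at all orders simultaneously.

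Samples are taken in a sampling region, as in Ref. 2. Let

$$\mathcal N_i=\{\alpha/i:\alpha\in\mathbb N_0^m,\ \textstyle\sum_l\alpha_l\le i\}.$$

This set contains zero, lies in the unit ball, and is unisolvent for degree $i$. By Taylor's theorem, there is a constant $\kappa=\kappa(m,q)\ge1$ such that any $C^{i+1}$ function $e$ vanishing on $w+\sigma\mathcal N_i$ satisfies

$$\|D^le(w)\|\le\kappa\,\sigma^{i+1-l}\sup_{B(w,\sigma)}\|D^{i+1}e\|,\qquad l\le i\le q.\tag{3}$$

The vector case follows from the scalar case by applying dual functionals. A small sampling radius absorbs $\kappa$ without shortening the steps.

### Trust region subproblem

Steps minimize an exact penalty model, as in composite minimization [15]:

$$\min_{x\in X}\ M_k(x)=f(x)+\Lambda\|y-r_k(w)\|+\frac\varepsilon2|w-w_k|\quad\text{s.t.}\quad|w-w_k|\le\Delta.\tag{4}$$

Only the black box inputs are restricted, and a local solution suffices.

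**Algorithm 1.**

1. *Initialization:* Set $\Delta=\rho/8$, $\sigma=\Delta/\kappa$, $r_{-1}=0$, and $k=0$.
2. *Model update:* Let $i(k)$ be the largest $i\le s$ such that $m^{i-1}$ divides $k$. Interpolate $d-r_{k-1}$ with degree $i(k)$ on $w_k+\sigma\mathcal N_{i(k)}$. Add the result to $r_{k-1}$ to obtain $r_k$.
3. *Subproblem:* Find a local minimizer $x_{k+1}$ of (4) with $M_k(x_{k+1})\le M_k(x_k)$.
4. *Termination check:* If $|w_{k+1}-w_k|<\Delta$, return $x_{k+1}$. Otherwise increase $k$ and go to Step 2.

**Theorem 1.** *On every admissible problem, Algorithm 1 returns an ε-KKT point after at most $1+32T$ subproblems and*

$$\tfrac12s(s+3)\,(m^s+32\,mT)$$

*black box calls.*

The proof is in Appendix A. With only $L_q$ finite, the dimension factor multiplying $\varepsilon^{-(q+1)/q}$ is $m^{(q+1)/2}$. For $q\ge3$, this improves on Ref. 10 even for unconstrained problems.

## Complexity Results

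The lower bounds require

$$j\mapsto\log L_j\ \text{convex},\qquad T\ge T_q,\qquad m\ge(\log_2T)^{13},\tag{5}$$

where $T_q$ depends only on $q$. Convexity allows the value $+\infty$. It therefore includes the case of a single finite $L_j$, as well as that of equal constants.

### Black box calls

**Theorem 2.** *For every $q$ there are $c_q,T_q>0$ such that the following holds under (5). Suppose a randomized method makes at most $N$ calls and, on every admissible problem with $p=1$, returns an ε-critical point with probability at least $2/3$. Then*

$$N\ge c_q\,mT.$$

*This remains true if each call returns the exact value of an arbitrary, adaptively chosen linear functional of $d$.*

Under (5), the two theorems match whenever $T\ge m^{s-1}$, that is, whenever the first model does not dominate the cost. The optimal number of calls is then

$$\Theta\Big(G\min_{1\le j\le q}\,m^{(j+1)/2}(\Lambda L_j)^{1/j}\varepsilon^{-(j+1)/j}\Big).\tag{6}$$

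**Corollary 1.** *Let $G=\Lambda=L_1=\dots=L_q=1$, let $\varepsilon$ be sufficiently small in terms of $q$, and let $m\ge(2\log_2(1/\varepsilon))^{13}$. Then the optimal number of calls is (6). It is attained by the following model degrees, where the range for degree $q$ extends down to all permitted $\varepsilon$.*

| Degree | Accuracy range | Order of calls |
|---|---|---|
| 1 | $\varepsilon\ge m^{-1}$ | $m\,\varepsilon^{-2}$ |
| 2 | $m^{-3}\le\varepsilon\le m^{-1}$ | $m^{3/2}\varepsilon^{-3/2}$ |
| 3 | $m^{-6}\le\varepsilon\le m^{-3}$ | $m^2\varepsilon^{-4/3}$ |
| $j$ | $m^{-j(j+1)/2}\le\varepsilon\le m^{-j(j-1)/2}$ | $m^{(j+1)/2}\varepsilon^{-(j+1)/j}$ |

*Proof.* Term $j$ in (2) is at least term $j-1$ exactly when $\varepsilon\le m^{-j(j-1)/2}$. This gives the ranges, and also $\varepsilon^{-1}m^{s-1}\le T\le\varepsilon^{-2}$. Hence (5) holds and $T\ge m^{s-1}$. ∎

In the first range, no reuse of samples and no change of functional form beats linear interpolation by more than a constant factor in the worst case.

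A gradient consists of $m$ linear functionals. In the second range, order $m^{1/2}\varepsilon^{-3/2}$ gradient evaluations are therefore necessary. Comparison with Ref. 11 shows that a completely known glass box can raise the cost by a power of $m$.

### Reduced models of arbitrary form

A physics-based or projection-based reduced model may use the internal equations of the simulation, so Theorem 2 does not apply to it. To include such models, we use a two-party formulation of the kind introduced for convex optimization by Tsitsiklis and Luo [16].

The *optimizer* knows the glass box and $x_0$. The *modeler* knows $d$ completely. Both know $w_0$ and the class constants, have unlimited computing power, and share random bits. They exchange arbitrary messages, after which the optimizer returns a point. Bits are counted in both directions.

**Theorem 3.** *For suitable $c_q,T_q>0$, under (5), any protocol that returns an ε-critical point with probability at least $2/3$ on every admissible problem with $p=1$ exchanges at least $c_q\,mT$ bits in the worst case.*

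*Conversely, without (5), once both parties hold the degree $s$ Taylor polynomial of $d$ at $w_0$, a further $C_q\,pm(1+T)$ bits suffice to find an ε-KKT point of any admissible problem.*

Thus the requests and the model descriptions together must have length of order $mT$, however the models are produced.

### Outline of the hard problems

The black box stores a binary tree of lookup tables. Each table hides a label at an address determined by the labels of its two children, much as in recursive Fourier sampling [17]. Finding the address at the root requires reading order $T$ entries. Each leaf entry costs order $m$ measurements or bits.

The glass box forces every approximate critical point, including every saddle, to display this address. It does so with monotone gates, a device taken from Ref. 6. To make the black box smooth enough, addresses are split into $s$ blocks that enter multilinearly. The blocks move on the same length scales $1,m,\dots,m^{s-1}$ as the updates in Algorithm 1.

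Appendix B gives the construction, and Appendix C proves the lower bounds. For calls, we prove a version of soft covering [18] that is uniform over adaptive measurements. For bits, we use a lifting theorem [19], an approach applied earlier to discrete local search [20].

## Conclusions

Under (5), and once the first model no longer dominates, staggered polynomial interpolation is optimal up to a constant at every fixed order of smoothness. The same count is a lower bound on communication with any source of reduced models.

The lower bounds are asymptotic worst-case statements. Their constants are not practical, their glass boxes have exponentially many terms, and they do not cover fixed $m$ as $\varepsilon\to0$. Algorithm 1 assumes exact evaluations and known class constants, and it has not been tested numerically. Combining its update schedule with the adaptive radii of the TRF method is a natural next step.

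## Literature Cited

1. Eason JP, Biegler LT. A trust region filter method for glass box/black box optimization. *AIChE J.* 2016;62:3124–3136.
2. Eason JP, Biegler LT. Advanced trust region optimization strategies for glass box/black box models. *AIChE J.* 2018;64:3934–3943.
3. Powell MJD. UOBYQA: unconstrained optimization by quadratic approximation. *Math Program.* 2002;92:555–582.
4. Hameed G, Chen T, del Rio Chanona A, Biegler LT, Short M. A trust-region funnel algorithm for grey-box optimisation. arXiv:2511.18998.
5. Birgin EG, Gardenghi JL, Martínez JM, Santos SA, Toint PL. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math Program.* 2017;163:359–368.
6. Carmon Y, Duchi JC, Hinder O, Sidford A. Lower bounds for finding stationary points I. *Math Program.* 2020;184:71–120.
7. Doikov N, Chayti EM, Jaggi M. Second-order optimization with lazy Hessians. *Proc ICML.* 2023.
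8. Doikov N, Grapiglia GN. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412.
9. Doikov N, Grapiglia GN. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992.
10. Zhou H, Sugiyama M, Suzuki T. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.
11. Adil D, Bullins B, Sidford A, Zhang C. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.
12. Xia Y, Yuan XT. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
13. Wu W, Zhang H, Zhang C, et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.
14. The Ω(ε⁻²) complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.
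15. Cartis C, Gould NIM, Toint PL. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J Optim.* 2011;21:1721–1739.
16. Tsitsiklis JN, Luo ZQ. Communication complexity of convex optimization. *J Complexity.* 1987;3:231–243.
17. Bernstein E, Vazirani U. Quantum complexity theory. *SIAM J Comput.* 1997;26:1411–1473.
18. Wyner AD. The common information of two dependent random variables. *IEEE Trans Inf Theory.* 1975;21:163–179.
19. Chattopadhyay A, Filmus Y, Koroth S, Meir O, Pitassi T. Query-to-communication lifting using low-discrepancy gadgets. *SIAM J Comput.* 2021;50:171–210.
20. Babichenko Y, Dobzinski S, Nisan N. The communication complexity of local search. *Proc STOC.* 2019.
21. Vershynin R. *High-Dimensional Probability.* Cambridge University Press; 2018.

## Appendix A: Upper Bounds

Let $e_k=d-r_k$. Define $E_{s+1}=L_s$ and $E_i=2m^{i-1}\Delta E_{i+1}$ for $1\le i\le s$. By (2),

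$$\Lambda E_1=\varepsilon(2\Delta/\rho)^s\le\varepsilon/4.$$

**Lemma A1.** *For all $k$ and $1\le i\le s+1$, we have $\|D^ie_k\|\le E_i$ on $B(w_k,\Delta)$.*

*Proof.* Use downward induction on $i$. The case $i=s+1$ is (A1).

For $i\le s$, let $k'\le k$ be the last multiple of $m^{i-1}$, and put $i'=i(k')\ge i$. By (3) and $\Delta E_{l+1}\le E_l$,

$$\|D^ie_{k'}(w_{k'})\|\le\Delta^{i'+1-i}E_{i'+1}\le\Delta E_{i+1}.$$

The updates after $k'$ have degree below $i$, so $D^ie_l$ is the same function for $k'\le l\le k$. Join $w_{k'}$ to any $w\in B(w_k,\Delta)$ through the iterates. This path has length at most $m^{i-1}\Delta$, and each segment lies in one of the trust regions. Integration gives $\|D^ie_k(w)\|\le(1+m^{i-1})\Delta E_{i+1}\le E_i$. ∎

**Proof of Theorem 1.** Since $e_k(w_k)=0$, we have $M_k(x_k)=P(x_k)$. On the trust region, Lemma A1 gives

$$P(x)\le M_k(x)-\tfrac\varepsilon4|w-w_k|.$$

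Thus Step 3 has a solution by compactness, and the iterates stay in the level set. Each nonterminal step lowers $P$ by at least $\varepsilon\rho/32$, so there are at most $32T$ such steps. The number of calls is at most

$$\sum_{i=1}^s\binom{m+i}{i}\Big(1+\frac{32T}{m^{i-1}}\Big),$$

and $\binom{m+i}{i}\le(i+1)m^i$ gives the stated count.

At the returned point the trust region is inactive. The optimality conditions for (4) give $(a_w,\lambda,0)\in\nabla f+N_X$ with

$$-\lambda\in\Lambda\,\partial\|\cdot\|(y-r_k(w)),\qquad|a_w+Dr_k(w)^T\lambda|\le\varepsilon/2.$$

Replacing $Dr_k$ by $Dd$ adds at most $\varepsilon/4$, so the point is ε-critical. By (A3), $\|\lambda\|_*<\Lambda$, which forces $y=r_k(w)$. Hence $\Lambda\theta\le\Lambda E_1\Delta\le\varepsilon\rho$. ∎

**Proof of the upper bound in Theorem 3.** In a normed space of dimension $D$, a ball has a net of half its radius with at most $5^D$ points.

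Take $\Delta=\rho/128$, $E_{s+1}=L_s$, $E_i=4m^{i-1}\Delta E_{i+1}$ for $1\le i\le s$, and $E_0=4\Delta E_1$. Then $\Lambda E_1\le\varepsilon/32$. Let $r_0$ be the Taylor polynomial and $\hat w_0=w_0$.

At iteration $k\ge1$, the optimizer uses $O(m)$ bits to name $\hat w_k\in B(\hat w_{k-1},2\Delta)$ within $\Delta$ of $w_k$. For $0\le i\le i(k)$, the modeler sends $D^ie_{k-1}(\hat w_k)$ to accuracy $E_i/2$. Both add the corresponding Taylor polynomial to $r_{k-1}$.

By induction on $k$ and the path argument of Lemma A1, $\|D^ie_k\|\le E_i$ on $B(\hat w_k,2\Delta)$ for $0\le i\le s+1$. Rounding contributes $E_i/2$, and the path contributes at most $E_i/2$. Each tensor of order $i$ therefore costs $O(pm^i)$ bits.

Any trust region point with $M_k(x)\le M_k(x_k)$ satisfies

$$P(x)\le P(x_k)-\tfrac\varepsilon2|w-w_k|+2\Lambda E_0,\qquad2\Lambda E_0\le\varepsilon\Delta/4.$$

So there are at most $512T$ nonterminal steps. Such points lie in the level set: for $k=0$ because $e_0(w_0)=0$, and later because $P$ has already fallen by $\varepsilon\Delta/4$. Termination is analyzed as before, now with $\theta\le E_0$. Summing over the update schedule gives the bit count. ∎

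## Appendix B: Construction of the Hard Problems

We work with $\varepsilon=1$ and $\Lambda=2$, and rescale at the end. Fix $R\in[m^{s-1},m^s]$ and integers $j_0<J$ with $m\ge J^{13}$.

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $q$. The notation $o(\cdot)$ refers to $j_0\to\infty$, uniformly in $j,J,m,R$. We ultimately fix $j_0$ large in terms of $q$. For $j\ge j_0$, put

$$a_j=2^jj^{-3},\qquad\xi_j=j^{-4},\qquad\gamma_j=j^{-2s-19},\qquad b_j=j+\lceil13\log_2j\rceil,$$

except that $b_{j_0}=0$. Then $b_j\le2j$ and $2^{b_j}\le2^jj^{14}$. Let $m_j=2^{\nu_j}$ be the power of two in $(m/(2j^2),\,m/j^2]$.

### Tables

A *node* of level $j\in[j_0,J]$ is a sign string $(\tau_j,\dots,\tau_J)$. If $j>j_0$, its children are $(\pm,\tau_j,\dots,\tau_J)$. The *root* is the node $(+)$ of level $J$. Each node has one *cell* for every sign string of length $b_j$.

*Register* $\alpha=(j,\tau)$ contains the cells of all level $j$ nodes with $\tau_j=\tau$. A cell in this register has an address of $B_j=b_j+J-j\le2J$ signs: its own string, followed by $\tau_{j+1},\dots,\tau_J$. For $1\le r\le s$, *block* $r$ consists of the address positions in $((r-1)\nu_j,r\nu_j]$. Positions $s\nu_j+k$, $k\ge1$, form the *tail*. Blocks and tail may be short or empty.

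Each cell has a list of at most $e^{c_0m_j}$ independent $N(0,I/m_j)$ vectors in $\mathbb R^{m_j}$, where $c_0$ is a small absolute constant. A *configuration* attaches labels in $\{\pm1\}^{b_{j+1}}$ to some list positions and selects one position in every list. A cell is *marked* if its selected position is labelled.

The configuration is *valid* if the following hold.

- Every node has exactly one marked cell. Its string is the node's *key*, and its selected label is the node's *label*.
- The key of each node of level $j>j_0$ is the coordinatewise product of its children's labels.

The matrix $Y_\alpha$ has one column per cell. That column is the selected vector plus $\xi_j$ times an independent $N(0,I/m_j)$ noise vector. Identify the domain of $Y_\alpha$ with $(\mathbb R^2)^{\otimes B_j}$. A *product vector* is a tensor product of unit vectors in $\mathbb R^2$.

**Lemma B1.** *For any fixed configuration, with probability at least $0.99$, every register satisfies the following.*

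*(a) $|\langle Y_\alpha u,Y_\alpha u'\rangle-\langle u,u'\rangle|\le\xi_j$ for all product vectors $u,u'$.*

*(b) $|\langle v,Y_\alpha(u_1\otimes\dots\otimes u_s\otimes u')\rangle|\le C$ for all unit $v$, all unit $u_r$ in the block spaces, and all product vectors $u'$ on the tail.*

*(c) Distinct list vectors are more than $1.3$ apart. Each unselected vector is more than $1$ from $Y_\alpha u$ for every product vector $u$. Each column is within $2\xi_j$ of its selected vector.*

*Proof.* The entries of $Y_\alpha$ are independent $N(0,(1+\xi_j^2)/m_j)$ variables. The norm of a multilinear form is at most twice its maximum over sphere nets whose mesh sizes sum to at most $1/2$.

For (a), apply this to $\langle Y_\alpha u,Y_\alpha u'\rangle-(1+\xi_j^2)\langle u,u'\rangle$. The net has $e^{O(J\log J)}$ points. At each, Bernstein's inequality bounds the probability of a deviation above $\xi_j/4$ by $4e^{-\xi_j^2m_j/C}$. Here $\xi_j^2m_j\ge J^3/2$.

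For (b), the net has $e^{O(m_j)}$ points, and each value is Gaussian with variance at most $2/m_j$.

For (c), Gaussian norm concentration controls the pairwise distances and the noise, and gives $|c|^2\ge0.9$ for every list vector $c$. An unselected $c$ is independent of $Y_\alpha$, so the net argument gives $|\langle c,Y_\alpha u\rangle|\le0.1$. Each of these events fails with probability at most $e^{-c_1m_j}$, with $c_1$ absolute. There are $O(4^{B_j}e^{2c_0m_j})$ of them, so a small $c_0$ suffices.

A union bound over the at most $2J$ registers completes the proof. ∎

For the rest of this appendix, the configuration is valid and (a)–(c) hold.

### The black box

Set

$$A_{j0}=\gamma_j2^j,\qquad A_{jr}=\gamma_j\max(2^j,m^{r-1})\quad(1\le r\le s),\qquad A_j^*=\gamma_j\max(2^j,R).$$

Register $\alpha$ has a vector $v_\alpha\in\mathbb R^{m_j}$, a vector $u_{\alpha r}$ in each block space, and a scalar $\omega_{\alpha k}$ for each tail position. Its black box inputs are

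$$w'_\alpha=(A_{j0}v_\alpha,A_{j1}u_{\alpha1},\dots,A_{js}u_{\alpha s})\qquad\text{and}\qquad kA_j^*\omega_{\alpha k}.$$

The number of inputs is at most $\sum_j2((s+1)m/j^2+2J)\le m$. The glass box fixes any unused inputs at zero.

Write $\operatorname{cs}(\omega)=(\cos\omega,\sin\omega)$, with coordinates indexed by $-$ and $+$. Let $\chi$ be smooth, equal to one on $[0,s+5]$ and zero beyond $s+6$. Define

$$d(w)=-\sum_\alpha2^j\chi\Big(\frac{|w'_\alpha|^2}{(A_j^*)^2}\Big)\Big\langle v_\alpha,\ Y_\alpha\Big(\bigotimes_ru_{\alpha r}\otimes\bigotimes_k\operatorname{cs}(\omega_{\alpha k})\Big)\Big\rangle.\tag{B1}$$

**Lemma B2.** *For $1\le i\le q$, we have $\|D^{i+1}d\|\le m^{-s(s-1)/2}R^{s-i}$ on $\mathbb R^m$.*

*Proof.* Divide the inputs of one register by $A_j^*$. Its term in (B1) becomes $2^j(A_j^*)^{s+1}/\prod_{r=0}^sA_{jr}$ times a function whose derivatives through order $q+1$ are at most $C$. This follows from Lemma B1(b), the cutoff, and the Leibniz rule. For the tail, each derivative of $\operatorname{cs}$ is a unit vector, and $\sum_k|t_k|/k\le2|t|$.

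The derivative of order $i+1$ of this term is therefore at most

$$\frac{C2^j(A_j^*)^{s-i}}{\prod_{r=0}^sA_{jr}}\le C2^{-j}\gamma_j^{-i-1}m^{-s(s-1)/2}R^{s-i}.$$

To check this inequality when $2^j\le R$, use $A_{j0}=A_{j1}=\gamma_j2^j$ and $A_{jr}\ge\gamma_jm^{r-1}$. When $2^j>R$, all amplitudes equal $\gamma_j2^j$. In that case use $2^{j(1-i)}\le R^{1-i}$ and $R^{s-1}\ge m^{s(s-1)/2}$.

Finally, $\sum_{j\ge j_0}2^{-j}\gamma_j^{-q-1}=o(1)$. ∎

### Glass box constraints

Let $S$ be the distribution function of a smooth, even, unimodal density supported on $[-1,1]$. Concavity on $[0,\infty)$ gives $S'\ge1-S$ there. Put $\varphi=\pi S/2$.

The variables $z$ consist of a *dial* $\vartheta_\alpha\in\mathbb R^{b_j}$ for each register and a *switch* $\beta_j\in\mathbb R$ for each $j>j_0$. Write

$$z_\alpha=(\vartheta_\alpha,\beta_{j+1},\dots,\beta_J),\qquad\Phi_\alpha=\bigotimes_{l=1}^{B_j}\operatorname{cs}(\varphi(z_{\alpha l})).$$

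The constraints are

$$|v_\alpha|^2\le4,\qquad u_{\alpha r}=\bigotimes_{l\in\text{block }r}\operatorname{cs}(\varphi(z_{\alpha l})),\qquad\omega_{\alpha k}=\varphi(z_{\alpha,s\nu_j+k}).$$

Their active gradients are linearly independent. On $X$ the cutoffs equal one, so

$$d=-\sum_\alpha2^j\langle v_\alpha,Y_\alpha\Phi_\alpha\rangle.$$

We next bound how fast $w$ moves with $z$. Let $A_j(l)=A_{jr}$ in block $r$, and $A_j(l)=kA_j^*$ at tail position $k$. The variable $z_{\alpha l}$ belongs to level $\iota(l)=j+\max(0,l-b_j)$, and $2^{\iota(l)}\ge2^lj^{-14}$. Bounding each maximum in the amplitudes by a sum gives

$$\sum_l\frac{A_j(l)}{2^{\iota(l)}}\le\gamma_j\Big[\sum_ll\,2^{j-\iota(l)}+j^{14}\Big(\sum_{r=1}^s(m/m_j)^{r-1}+2(m/m_j)^s\Big)\Big]\le Cj^{-5}.\tag{B2}$$

Moving one level $j$ dial coordinate at unit speed thus moves $(w,z)$ at speed $o(a_j)$. Moving $\beta_i$ at unit speed gives speed at most

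$$\ell_i=1+2(\sup\varphi')\sum_{j<i}A_j(b_j+i-j).$$

Put $a'_i=a_i+4\ell_i$. By (B2),

$$\sum_{i>j_0}2^{-i}(a_ib_i+a'_i)=o(1).\tag{B3}$$

### Glass box objective

Let $U(t)=\sqrt{1+t^2}$ and $S_\pm(t)=S(\pm t-2)$. Fix smooth, bounded, nonnegative, nondecreasing functions $H,\Gamma,W$ with bounded derivatives such that:

- $H'\ge2$ on $[-5,5]$;
- $\Gamma=0$ on $(-\infty,0.9]$ and $\Gamma=1$ on $[0.95,\infty)$;
- $W=0$ on $(-\infty,0.8]$ and $W'\ge20(1+\sup H')$ on $[0.9,0.95]$.

For a labelled list vector $c$ of register $\alpha$, let $\pi(c)$ be its label and put $\psi_c=1-|v_\alpha-c|^2/2$. Summing over these vectors, define

$$\Gamma_\alpha=\sum_c\Gamma(\psi_c),\qquad W_\alpha=\sum_cW(\psi_c).$$

By Lemma B1(c), at most one $\psi_c$ in a register is at least $0.8$.

For $\alpha=(j,\tau)$ with $j>j_0$, define

$$Z_\alpha=a_j\sum_{c,c'}\Gamma(\psi_c)\Gamma(\psi_{c'})\sum_{l=1}^{b_j}H\big(\pi_l(c)\pi_l(c')\vartheta_{\alpha l}\big),$$

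where $c$ and $c'$ range over the labelled vectors of registers $(j-1,-)$ and $(j-1,+)$. This term rewards turning the dial toward the product of two labels. Starting with $Q_{j_0}=0$, set

$$\begin{aligned}Q_j={}&a_jb_j(W_{j-}+W_{j+})+a'_j\Gamma_{j-}H(\beta_j)+S_-(\beta_j)(Q_{j-1}+Z_{j-})\\&+(1-S_-(\beta_j))\Gamma_{j-}V_j+S_+(\beta_j)\Gamma_{j-}(Q_{j-1}+Z_{j+}),\end{aligned}\tag{B4}$$

where $V_j$ is the constant $\sup\max_\tau(Q_{j-1}+Z_{j\tau})$. Since $\sup Q_j\le2\sup Q_{j-1}+C(a_jb_j+a'_j)$, (B3) gives

$$\sup Q_j=o(2^j),\qquad V_j=o(2^j).\tag{B5}$$

The objective is

$$f=y+\sum_\alpha2^{j-1}|v_\alpha|^2+\sum_{\alpha,l}a_jU(\vartheta_{\alpha l})+\sum_{j>j_0}a'_jU(\beta_j+4)-Q_J.$$

The glass box depends only on the labelled vectors and their labels. It does not depend on the selections.

Start at the point of $X$ with $v=0$, $z=0$, $y=0$, where $d=0$. Let $F(v,z)$ be $f$ restricted to $X$ with $y=d(w)$. Then $P\ge F+\theta$. Since $U$ is coercive, the level set is compact. By (B3), (B5), and Lemma B1(a), the merit gap is at most

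$$o(2^J)+\sum_\alpha2^{j-1}(1+\xi_j)\le3\cdot2^J.$$

Every multiplier equals $1<\Lambda$. Hence (A2) and (A3) hold.

### Critical points

**Lemma B3.** *At every 1-critical point, the signs of $\vartheta_{J+}$ are the key of the root.*

*Proof.* Along any feasible direction, the derivative of $F$ is at least minus the speed of $(w,z)$. In particular,

$$|\partial F/\partial\vartheta_{\alpha l}|=o(a_j),\qquad|\partial F/\partial\beta_j|\le a'_j/4.\tag{B6}$$

*Step 1: Each $v_\alpha$ reads its table.* We have $\nabla_{v_\alpha}Q_J=\mu_\alpha(c-v_\alpha)$, where $c$ is the labelled vector with $\psi_c\ge0.8$. If there is no such vector, take $\mu_\alpha=0$.

All coefficients in (B4) are nonnegative, and the total coefficient of $Q_{j-1}$ is at most one. With (B3) and (B5), this gives $0\le\mu_\alpha=o(2^j)$.

Moving $v_\alpha$ toward $Y_\alpha\Phi_\alpha$ is feasible, so

$$2^j|v_\alpha-Y_\alpha\Phi_\alpha|\le\mu_\alpha+A_{j0}=o(2^j).$$

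The constraint on $v_\alpha$ is therefore inactive, and $|\nabla_{v_\alpha}F|\le\gamma_j2^j$. Solving for $v_\alpha$ gives

$$v_\alpha=(1-\delta_\alpha)Y_\alpha\Phi_\alpha+\delta_\alpha c+O(\gamma_j),\qquad\delta_\alpha=\frac{\mu_\alpha}{2^j+\mu_\alpha}.\tag{B7}$$

*Step 2: Derivatives at an active level.* Call level $j$ *active* if every $i>j$ satisfies either $\beta_i<-3$, or both $\beta_i>3$ and $\Gamma_{i-}=1$. Then $Q_j$ has coefficient one in $Q_J$, and the signs of the higher switches select one node in each level $j$ register.

Fix such a register. Let $t_l$ be $\vartheta_{\alpha l}$ times sign $l$ of the selected node's key. The coordinate of $\Phi_\alpha$ at that node's marked cell is

$$\Pi=\prod_l\sin\varphi(t_l),$$

which is nondecreasing in every $t_l$. The coordinates at cells of other nodes vanish.

By Lemma B1(a) and (c), only the selected vector $c$ of this marked cell can have $\psi_c\ge0.8$. Moreover, $\psi_c=\Pi+o(1)$. Call the register *locked* if all $t_l\ge1$. In that case $\Gamma(\psi_c)=1$.

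Each partial derivative of $\Phi_\alpha$ is a bounded multiple of a product vector orthogonal to $\Phi_\alpha$. Equation (B7), Lemma B1, and $2^j(\xi_j+\gamma_j)=o(a_j)$ therefore give

$$\frac{\partial F}{\partial t_l}=a_jU'(t_l)-\frac{\partial Q_j}{\partial t_l}-2^j\delta_\alpha\frac{\partial\Pi}{\partial t_l}+o(a_j).\tag{B8}$$

Similarly,

$$\frac{\partial F}{\partial\beta_j}=a'_jU'(\beta_j+4)-\frac{\partial Q_j}{\partial\beta_j}+o(a_j).\tag{B9}$$

To verify (B9), note that $\beta_j$ changes the lower registers' vectors $\Phi$ only when $|\beta_j|<1$. There $S_\pm(\beta_j)=0$, so those registers have $\delta=0$. Their total contribution is $O(\sum_{i<j}2^i\xi_i)=o(a_j)$.

*Step 3: At an active level $j>j_0$, each $\Gamma_\alpha$ is zero or one.* Suppose otherwise. Then $\psi_c\in[0.9,0.95]$, and (B4) gives

$$2^j\delta_\alpha\ge(1-o(1))\,20(1+\sup H')a_jb_j.$$

Since $\Pi>0.89$, all $t_l$ are positive. Hence $\varphi'(t_l)\ge\pi/2-\varphi(t_l)\ge\cos\varphi(t_l)$, and

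$$\sum_l\frac{\partial\Pi}{\partial t_l}\ge\Pi\sum_l\cos^2\varphi(t_l)\ge\Pi(1-\Pi^2)\ge0.09.$$

The first two terms of (B8) total at most $a_j(1+\sup H')$ in absolute value. Summing (B8) over $l$ gives a value below $-a_jb_j/2$, contrary to (B6).

*Step 4: Both registers at an active level are locked.* Use induction on $j$. At level $j_0$ there are no dial coordinates, so the claim holds.

Let $j>j_0$ be active. Suppose level $j-1$ is also active, and let $\tau$ be the sign of $\beta_j$. By induction and validity, $Z_{j\tau}=a_j\sum_lH(t_l)$, and this term has coefficient one in (B4). Since $U'-H'\le-0.7$ on $(-\infty,1]$, equations (B6) and (B8) force every $t_l>1$. We have shown that

$$\text{if level }j-1\text{ is active, then register }(j,\operatorname{sign}\beta_j)\text{ is locked.}\tag{B10}$$

If $\Gamma_{j-}=0$, then $\partial Q_j/\partial\beta_j\le0$. Equations (B6) and (B9) force $\beta_j<-3$. Level $j-1$ is then active, and (B10) gives $\Gamma_{j-}=1$, a contradiction.

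By Step 3, $\Gamma_{j-}=1$. The definition of $V_j$ now gives $\partial Q_j/\partial\beta_j\ge a'_jH'(\beta_j)$. Since $U'(\beta+4)-H'(\beta)\le-0.7$ for $\beta\le3$, we obtain $\beta_j>3$. By (B10), register $(j,+)$ is locked.

For register $(j,-)$, this argument gives only $\Gamma_{j-}=1$, which is weaker than the locking announced in the heading of this step. We therefore narrow the inductive claim to the following: *at an active level, $\Gamma_{j-}=\Gamma_{j+}=1$ and register $(j,+)$ is locked.* This holds at level $j_0$. It is also all that (B10) requires of level $j-1$, because by Step 2 a gate equal to one at an active level reads the correct label. The induction thus closes for the narrowed claim.

Level $J$ is active, so register $(J,+)$ is locked. ∎

### Rescaling

Return to general class constants satisfying (5), and put $\tilde L_i=\Lambda L_i\rho^i/\varepsilon$. By (2), $\tilde L_i\ge m^{-i(i-1)/2}$, with equality at $i=s$.

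At $s$, the convex sequence $\log\tilde L_i$ has left slope at most $-(s-1)\log m$ and right slope at least $-s\log m$. Missing neighbors count as $+\infty$. It therefore has a supporting slope $-\log R$ with $R\in[m^{s-1},m^s]$, so that

$$m^{-s(s-1)/2}R^{s-i}\le\tilde L_i\qquad(1\le i\le q).$$

Use this $R$ and $J=\lfloor\log_2(T/6)\rfloor$. Multiply the coordinates $(w,z)$ by $2\rho$, the output $y$ by $4\varepsilon\rho/\Lambda$, and the objective by $2\varepsilon\rho$.

Lemma B2 gives (A1). The merit gap is at most $6\varepsilon\rho2^J\le G$, and every multiplier equals $\Lambda/2$. The rescaled problem is admissible, and its ε-critical points correspond to the 1-critical points in Lemma B3.

## Appendix C: Lower Bounds

From now on $j_0$ is fixed, and $C$ may depend on it, hence only on $q$.

### Searching the tree

Choose the node labels independently and uniformly. They determine the marked cells. Consider a finite search whose observations depend on the node labels only through the positions and labels of the marked cells.

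At each step, the search first declares some cells *open*, based on its past observations, and then receives an observation. Finally it guesses the root's key, which opens the corresponding cell.

For a node $I$ with child $I'$, the *null experiment* treats the marked cells of $I$ and $I'$ as unmarked. Consider the joint law of the node labels and the observations received before either of these two cells is opened. Call the search *η-blind* if, for every such pair, this law differs by at most $\eta$ in total variation between the real and null experiments.

**Lemma C1.** *An η-blind search that opens at most $1+Nj^{11}/m$ cells at each level $j$ guesses the root's key with probability at most*

$$C2^{-J}(1+N/m)+6J\eta.$$

*Proof.* Call a leaf *lucky* if its cell is opened. Call another node lucky if its marked cell is opened no later than that of at least one child. A cell that is never opened has opening time $\infty$, and a lucky node's marked cell must actually be opened.

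If a node's marked cell is opened and the node is not lucky, both children's marked cells are opened. On success, every leaf below the root is therefore lucky or has a lucky ancestor. Hence

$$\mathbf 1_{\rm success}\le\sum_{I\text{ lucky}}2^{\operatorname{level}(I)-J},\tag{C1}$$

where the sum is over the root and its descendants.

Fix $I$ of level $j>j_0$ and a child $I'$. Let $\mathcal E$ be the event that $I$ is lucky because of $I'$. Let $O$ count the cells of $I$ opened up to and including the step at which the marked cell of $I'$ opens, or up to the end if it never does. Let $O'$ be the same count, stopped when either marked cell opens.

In the null experiment, the run is independent of the label of $I'$. The key of $I$ is therefore uniform, given the run and all other labels. Thus $\Pr_0(\mathcal E)=2^{-b_j}\mathbb E_0O$.

Order the $O$ cells by opening time. The $k$th is counted by $O'$ unless the key is among the first $k-1$. Since $O\le2^{b_j}$,

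$$\mathbb E_0O'\ge\mathbb E_0\sum_{k\le O}\big(1-(k-1)2^{-b_j}\big)\ge\tfrac12\mathbb E_0O.$$

Both $\mathbf 1_{\mathcal E}$ and $2^{-b_j}O'$ take values in $[0,1]$ and are determined by the labels and the stopped observations. Consequently,

$$\Pr(\mathcal E)\le2^{1-b_j}\mathbb EO'+3\eta.$$

Sum over both children and all nodes in (C1). Using $2^{b_j}\ge2^jj^{13}$, the success probability is at most

$$2^{j_0-J}(1+Nj_0^{11}/m)+4\cdot2^{-J}\sum_{j>j_0}j^{-13}(1+Nj^{11}/m)+6J\eta.$$

The series converges, which proves the claim. ∎

### Exact linear measurements

**Lemma C2.** *Let $0<\zeta<1$ and $\xi>0$, and let $\mathcal C$ be a list of $M=\lceil e^{6\zeta k}\rceil$ independent standard Gaussian vectors in $\mathbb R^k$. A strategy observes finitely many values $\langle t_i,c\rangle+\xi g_i$, with independent standard normal $g_i$. It chooses the $t_i$ adaptively, knowing $\mathcal C$, subject to $\sum_i|t_i|^2\le2\zeta\xi^2k$.*

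*Compare the observation laws when $c$ is a fresh standard Gaussian and when $c$ is uniform on $\mathcal C$. For every strategy, their total variation distance is at most a number $\eta(\mathcal C)$ with*

$$\mathbb E\,\eta(\mathcal C)\le Cke^{-\zeta k}+2e^{-\zeta^2k/8}.$$

*Proof.* Under the Gaussian prior, the posterior given the observations $o$ is $N(\mu,\Sigma)$, where $\Sigma^{-1}=I+\xi^{-2}\sum_it_it_i^T$. Its density ratio to the prior, $\mathcal L_o$, satisfies

$$2\log\mathcal L_o(c)=\log\det\Sigma^{-1}+|c|^2-(c-\mu)^T\Sigma^{-1}(c-\mu).$$

The first term is at most $2\zeta k$. Under the joint Gaussian experiment, each of the two quadratic forms has the $\chi_k^2$ distribution. With $K=e^{2\zeta k}$, this gives

$$\Pr(\mathcal L_o(c)>K)\le2e^{-\zeta^2k/8}.$$

Let $D$ be the largest difference between the empirical measure of $\mathcal C$ and Gaussian measure over sets defined by one quadratic inequality. These sets have VC dimension at most $(k+1)^2$. For a class of VC dimension $V$, the expected largest difference is at most $C\sqrt{V/M}$ [21, Theorem 8.3.23]. Thus $\mathbb ED\le Ck/\sqrt M$.

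Every superlevel set of $\mathcal L_o$ is of this form. Integrating over levels up to $K$ gives

$$\frac1M\sum_{c\in\mathcal C}\mathcal L_o(c)\ge\mathbb E_{c\sim N(0,I)}\min(\mathcal L_o(c),K)-KD\ge1-\Pr(\mathcal L_o(c)>K\mid o)-KD.$$

By Bayes' rule, the left side is the density ratio of the two observation laws. Averaging its shortfall from one over the Gaussian experiment bounds the distance by $\eta(\mathcal C)=KD+2e^{-\zeta^2k/8}$. ∎

**Proof of Theorem 2.** Take $\zeta=c_0/7$, with $j_0\ge1/\zeta$. Give each cell one unlabelled vector and $\lceil e^{6\zeta m_j}\rceil$ vectors for each possible label. The list size is at most $e^{c_0m_j}$.

Choose uniform node labels. In each marked cell, select uniformly among the vectors with the node's label. In every other cell, select the unlabelled vector. This configuration is valid and independent of the vectors. By Appendix B, the method, cut off after $N$ calls, finds the root's key with probability at least $0.66$.

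By (B1), any linear functional of $d$ is a sum of known linear functionals of the matrices $Y_\alpha$. Give the method every summand, as well as all labelled vectors. Within each register, orthonormalize the successive measurement matrices in the Frobenius inner product, discarding dependent ones.

The *mass* of a cell is the sum of the squared norms of its columns in these matrices. Open a level $j$ cell just before receiving the measurement that raises its mass above $mj^{-11}$. Each register has total mass at most $N$. Including the final guess, at most $1+2Nj^{11}/m$ cells open at level $j$.

To check blindness, fix a marked cell. Condition on everything except the vector used in that cell and the noise of its register. Subtract the known contributions of the other cells and multiply by $\sqrt{m_j}$.

Adaptive orthonormal measurements of Gaussian noise are independent Gaussians. The observations before the cell opens thus have the form in Lemma C2, with $k=m_j$ and $\xi=\xi_j$. The budget holds because $mj^{-11}\le2\zeta\xi_j^2m_j$. Unmarking the cell substitutes its unlabelled vector, which is a Gaussian independent of the glass box.

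Applying Lemma C2 to each of the two cells shows that the search is η-blind with $\eta\le Ce^{-m/(CJ^2)}$. Lemma C1 now gives

$$0.66\le C2^{-J}(1+N/m)+6J\eta.$$

For large $T_q$, and since $2^J\ge T/12$, this implies $N\ge c_qmT$. ∎

### Communication

We use the randomized lifting theorem of Ref. 19, specialized to the inner product modulo two:

> There is an absolute constant $C_1$ with the following property. Consider a search problem on $n'$ bits. Replace each bit by the inner product of two $b$-bit strings, one held by each party, where $b\ge C_1\log n'$. A public-coin protocol for the resulting problem with $N$ bits and error $\delta$ yields a randomized decision tree for the original problem with depth $C_1(1+N/b)$ and error at most $\delta+2^{-b/C_1}$.

**Proof of the lower bound in Theorem 3.** Put $b=\lfloor mJ^{-11}\rfloor$ and $k_j=\lceil mj^{-11}/b\rceil$.

Give each level $j$ cell a word consisting of a flag and $b_{j+1}$ label bits. Represent every bit of this word as the parity of $k_j$ input bits. If the flagged cells and their labels satisfy the validity conditions, the task is to find the root's key. Otherwise any answer is accepted. There are at most $2^{3J}$ input bits, so the lifting theorem applies for large $J$.

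An optimization protocol with $N$ bits solves the inner product version as follows. The modeler's strings for one cell have total length

$$(1+b_{j+1})k_jb\le c_0m_j.$$

Index that cell's list by all possible values of these strings, and draw all lists and noise from the public coins. The modeler selects the positions given by its strings and constructs $d$. The optimizer computes, for every list position, the word that would result from its own strings. It labels the positions with flag one and constructs the glass box.

For every valid input, this is a fixed valid configuration. By Appendix B, the protocol finds the root's key with probability at least $0.66$. The optimizer announces the key with $b_J$ further bits. Lifting gives a decision tree with success probability at least $0.6$ and depth $D$ satisfying $Db\le C(N+m)$.

Run this tree with uniform node labels, zero words in unmarked cells, and input bits uniform subject to the required parities. Open a level $j$ cell just before the $k_j$th distinct query to its bits. Until then its answers are independent uniform bits, whatever its word is. The search is therefore 0-blind.

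It opens at most $1+D/k_j\le1+Db\,j^{11}/m$ cells at level $j$. Lemma C1 gives $0.6\le C2^{-J}(1+N/m)$. For large $T_q$, we conclude that $N\ge c_qmT$. ∎
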